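\documentclass{llncs}
\usepackage{amsmath}

\DeclareMathOperator{\KS}{C}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Space-Bounded Kolmogorov Extractors\\ from Shortest Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Kolmogorov extractor turns two complex and almost independent strings into an almost incompressible one. Musatov used the Nisan--Wigderson generator to prove that such extractors exist for space-bounded complexity. We give a short elementary proof of his theorem. Let the space bound $s$ be space-constructible and at least a fixed multiple of the input length, and let the complexity threshold $k$ be computable in this space. In space $O(s)$ one can find a shortest $s$-space program for each input and take its first $k$ bits. The concatenation of the two prefixes is an extractor with $2k$ output bits, and their bitwise XOR is a strong extractor with $k$ output bits.
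\end{abstract}

\section{Introduction}
Randomness extraction is the task of making nearly perfect randomness out of imperfect sources. If the sources are individual strings, their quality is measured by Kolmogorov complexity. A Kolmogorov extractor takes two $n$-bit strings, each of complexity above $k$, that share less than $\delta$ bits of information. It must return a string whose complexity is within $\delta+O(\log n)$ of its length. The extractor is called strong if the output stays this complex when either input is given as a condition.

Fortnow et al.~\cite{FHPVW} extracted both plain and space-bounded complexity by means of extractors for probability distributions. For plain complexity, Zimand~\cite{zimand09,zimand10} reached output length $2k-O(\log n)$, and $k-O(\log n)$ in the strong case, using balanced tables obtained by the probabilistic method. Musatov~\cite{musatov12} achieved the same lengths for space-bounded complexity. His proof relaxes two balancing properties, tests them by constant-depth circuits for approximate counting, deduces that the Nisan--Wigderson generator outputs suitable tables, and searches for the corresponding seeds. The journal version~\cite{musatov15} also relies on this generator, and we know of no earlier proof that avoids it.

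We prove Musatov's theorem without tables, circuits, generators or probability. The starting point is a well-known observation about a single source: a prefix of a shortest program for $x$ is almost incompressible (see \cite[Sect.~3]{MMSV} and \cite[Sect.~3.1]{survey}). For plain complexity this does not give an extractor, because a shortest program cannot be computed without advice. For complexity with space bound $s$, exhaustive search finds one in space $O(s)$, and this is the space that the extractor is allowed to use. So we compress the two inputs separately and combine prefixes of their programs. The analysis ends as it does in~\cite{zimand10,musatov12}: a short description of the output would give too short a description of the input pair. Our contribution is to notice that these standard facts suffice. The proof also removes the logarithmic loss from both output lengths and needs only a linear lower bound on $s$.

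Section~\ref{pre} recalls space-bounded complexity and the search for a shortest program. Section~\ref{main} states the theorem, explains the idea and gives the proof, followed by two remarks on the statement.

\section{Preliminaries}\label{pre}
\subsection{Kolmogorov complexity}
All strings are binary, $|x|$ is the length of $x$, and $\eps$ is the empty string. Machines have read-only input tapes and a write-only output tape, and space is counted on the work tapes. For a machine $\V$, let $\KS^t_{\V}(w\mid v)$ be the least length of a program $r$ such that $\V(r,v)$ halts with output $w$ using at most $t$ cells.

We fix a universal machine $\U$. Its defining property (see, e.g., \cite[Proposition~1 and Remark~1]{BGRS}) is that for every $\V$ there is a constant $c_{\V}\ge1$ with
\begin{equation}\label{universal}
\KS^{c_{\V}t}_{\U}(w\mid v)\le \KS^{t}_{\V}(w\mid v)+c_{\V}
\qquad\text{for all $w$, $v$ and $t\ge1$.}
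\end{equation}
This is the only fact that we use without proof. We write $\KS^t$ for $\KS^t_{\U}$ and $\KS^t(w)$ for $\KS^t(w\mid\eps)$. By $\KS^t(x,y)$ we mean the complexity of a standard encoding of the pair, say $x$ with its bits doubled, then $01$, then $y$.

Applying~\eqref{universal} to the machine that prints its program, we get a constant $a\ge1$ such that for every $n\ge1$
\begin{equation}\label{trivial}
\KS^{t}(w\mid v)\le |w|+a\qquad\text{whenever $|w|,|v|\le 2n$ and $t\ge an$.}
\end{equation}

\subsection{Shortest programs}
Let $s=s(n)\ge an$ be space-constructible. Order programs by length, and lexicographically within each length. For $x\in\{0,1\}^n$, let $x^*$ be the first program such that $\U(x^*,\eps)$ halts with output $x$ using at most $s$ cells. By~\eqref{trivial} it exists, and $|x^*|=\KS^s(x)\le n+a$. The following lemma is standard (compare~\cite[Lemma~2]{BGRS}).

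\begin{lemma}\label{search}
The map $x\mapsto x^*$ is computable in space $O(s)$.
\end{lemma}
\begin{proof}
Compute $s(n)$ and run $\U$ on the programs in order, reusing the memory, until one of them halts with output $x$. The output is compared with $x$ as it is printed. Only programs of length at most $n+a$ are tried, so a run within $s$ cells has $2^{O(s)}$ possible configurations. Abandon a run if it uses more than $s$ cells, or if it makes more steps than there are configurations, in which case it never halts. The current program, the simulation and the step counter take $O(s)$ cells.\qed
\end{proof}

\section{Main result}\label{main}
\subsection{Overview}
We use the definition of~\cite{musatov12}. A function $E\colon\{0,1\}^n\times\{0,1\}^n\to\{0,1\}^m$, given for all $n$, is a \emph{$(k,\delta)$-Kolmogorov extractor with space bound $s$} if it is computable in space $O(s)$ and there is a constant $\mu>1$ such that the conditions
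\[
\KS^s(x)>k,\qquad \KS^s(y)>k,\qquad \KS^{\mu s}(x,y)>\KS^s(x)+\KS^s(y)-\delta
\]
imply $\KS^s(E(x,y))>m-\delta-O(\log n)$. It is \emph{strong} if they also imply the same lower bound for $\KS^s(E(x,y)\mid x)$ and $\KS^s(E(x,y)\mid y)$. Here $k$, $\delta$, $m$ and $s$ are integer functions of $n$.

\begin{theorem}[Musatov~\cite{musatov12}]\label{musatov}
For some polynomial $p$ the following holds. Suppose that $s(n)>p(n)$ is space-constructible, and that $k(n)$ and $\delta(n)$ are computable in space $s(n)$ and satisfy $1<k<n$ and $1<\delta<k-O(\log n)$. Then, with space bound $s$, there are a $(k,\delta)$-Kolmogorov extractor with $m=2k-O(\log n)$ and a strong $(k,\delta)$-Kolmogorov extractor with $m=k-O(\log n)$.
\end{theorem}

We prove a slightly more general statement, in which the output may be measured with any space bound $t\ge s$, provided that the pair is measured with bound $\mu t$. This takes no extra work. Section~\ref{remarks} explains why it is worth having.

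\begin{theorem}\label{ours}
There are constants $a$, $c$ and $\mu>1$, depending only on $\U$, with the following property. Let $s(n)\ge an$ be space-constructible, and let $k(n)$, with $1<k(n)<n$, be computable in space $s(n)$. Then there are functions $E_1$ and $E_2$ on pairs of $n$-bit strings, computable in space $O(s)$ and with output lengths $2k$ and $k$ respectively, such that for all $x,y\in\{0,1\}^n$, all $\delta$ and all $t\ge s$ the conditions
\begin{equation}\label{hyp}
\KS^s(x)>k,\qquad \KS^s(y)>k,\qquad \KS^{\mu t}(x,y)>\KS^s(x)+\KS^s(y)-\delta
\end{equation}
imply
\begin{align}
\KS^t(E_1(x,y))&>2k-\delta-c\log n,\label{plain}\\
\KS^t(E_2(x,y)\mid v)&>k-\delta-c\log n\qquad\text{for each } v\in\{\eps,x,y\}.\label{strong}
\end{align}
\end{theorem}

Theorem~\ref{musatov} follows by taking $t=s$ and $p(n)=an$.

\subsection{Proof idea}
Suppose that the pair $(x,y)$ can be restored from the $m$-bit output together with $\KS^s(x)+\KS^s(y)-m$ further bits. Then every bit saved in describing the output is also saved in describing the pair, and by~\eqref{hyp} only about $\delta$ bits can be saved there.

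In~\cite{zimand10,musatov12} the pair is restored from its position in a list of cells of a table, and the table must be balanced to keep the list short. We start from the programs $x^*$ and $y^*$, which describe the pair and have exactly $\KS^s(x)+\KS^s(y)$ bits in total. If the output consists of $m$ of these bits, the further bits are just the remaining ones. For the strong extractor we use XOR, as in the one-time pad, so that the output together with either program reveals $k$ bits of the other.

\subsection{Proof of the theorem}
Take $a$ from~\eqref{trivial}. Write
\[
x^*=x'x'',\qquad y^*=y'y'',\qquad\text{where } |x'|=|y'|=k,
\]
and define
\[
E_1(x,y)=x'y',\qquad E_2(x,y)=x'\oplus y'.
\]
If $x^*$ or $y^*$ has fewer than $k$ bits, which~\eqref{hyp} excludes, let both outputs consist of zeros. By Lemma~\ref{search} both functions are computable in space $O(s)$.

Assume~\eqref{hyp} and put $L=|x^*|+|y^*|=\KS^s(x)+\KS^s(y)$. Consider one of the four inequalities in~\eqref{plain} and~\eqref{strong}. Let $z$ be the output that occurs in it, $m=|z|$ its length and $v$ the condition, with $v=\eps$ for~\eqref{plain}. Let $r$ be a shortest program that produces $z$ from $v$ in space $t$, so $|r|=\KS^t(z\mid v)$. The pair $(x,y)$ can be restored from three strings of total length $|r|+L-m$, as follows.
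\begin{enumerate}
\item If $z=x'y'$, use $(r,x'',y'')$. Run $r$ to get $z$ and cut it in half to get $x'$ and $y'$. Run $x'x''$ and $y'y''$ to get $x$ and $y$.
\item If $z=x'\oplus y'$ and $v\in\{\eps,y\}$, use $(r,x'',y^*)$. Run $y^*$ to get $y$, and then run $r$ on $v$ to get $z$. The XOR of $z$ with the first $|z|$ bits of $y^*$ is $x'$. Run $x'x''$ to get $x$. The case $v=x$ is symmetric and uses $(r,y'',x^*)$.
\end{enumerate}

By~\eqref{trivial} all strings involved have length $O(n)$. Encode the triple by its concatenation, preceded by $O(\log n)$ bits that specify the three lengths in self-delimiting form and say which of the four cases applies. A single machine $\V$, independent of $n$, $k$, $s$ and $t$, carries out the steps above. On our description it stores a constant number of $O(n)$-bit strings and simulates three runs of $\U$, each of which halts within $t$ cells because $s\le t$. Since also $n\le t$, it uses $O(t)$ cells in all. Hence~\eqref{universal} gives constants $\mu>1$ and $c$, depending only on $\U$, such that
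\[
\KS^{\mu t}(x,y)\le \KS^t(z\mid v)+L-m+c\log n.
\]
This fixes $\mu$ and $c$; the third condition in~\eqref{hyp} has not been used so far. That condition says that the left-hand side exceeds $L-\delta$. Therefore
\[
\KS^t(z\mid v)>m-\delta-c\log n,
\]
which proves Theorem~\ref{ours}, and with it Theorem~\ref{musatov}.\qed

\subsection{Remarks on the statement}\label{remarks}
\paragraph{The role of $t$.}
The definition gives the extractor space $O(s)$ but measures its output with space $s$ only. Read literally, it can therefore also be met by diagonalization. Let $2\le m\le 2n$. For each $v\in\{\eps,x,y\}$, fewer than $2^{m-2}$ strings $z$ have $\KS^s(z\mid v)<m-2$. So some $z\in\{0,1\}^m$ has complexity at least $m-2$ under all three conditions, and the first such $z$ can be found in space $O(s)$ by running programs as in Lemma~\ref{search}. (Zimand~\cite{nonuniform} notes a similar effect for nonuniform extractors, which may have a random string built in.)

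This is a second proof of Theorem~\ref{musatov}, but it makes no use of the randomness in the inputs. For an ordinary extractor one may even keep only the condition $v=\eps$. The output then depends on $n$ alone, and its complexity drops to $O(\log n)$ once the space bound is a large enough multiple of $s$. Theorem~\ref{ours} shows that $E_1$ and $E_2$ do not rely on this feature of the definition. Under~\eqref{hyp} their outputs are complex for the bound $t$, however far $t$ exceeds the space needed to compute them.

\paragraph{The role of $s$.}
As in~\cite{musatov12}, the extractor is built for the bound $s$ with which $x$ and $y$ are individually measured. In particular, our argument does not reprove Zimand's results for plain complexity. Both Musatov's extractors and ours are computed in space $O(s)$, but they spend it differently. His need it once for each length, to find a seed, and can then be evaluated in space polynomial in $n$. Ours need it for each input.

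\end{document}
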